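# A Short Proof of the Tie-Breaking and Set Convergence Theorems for Regeneration Point Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Decisions about capacity, production and equipment usually have no natural final date. In practice one solves the problem over a finite horizon and implements its first decision. Forecast horizon theory asks when that decision is also correct for the infinite horizon (Lundin and Morton [1975]; Bean and Smith [1984]). Ties are an obstacle, because the finite horizon solutions may alternate forever among several infinite horizon optima.

Ryan, Bean and Smith [1987], cited below as RBS, treat ties in deterministic discounted problems with finitely many choices at each decision and with regeneration point structure. Their main result has two parts.

- The finite horizon optimal sets converge to the infinite horizon optimal set, in the Hausdorff metric, exactly when all optimal strategies are *optimally connected* (RBS, Theorem 13).
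- Given this convergence and a bound on policy durations, a lexicographic tie-breaking algorithm stops and returns the least optimal initial decision (RBS, Theorem 11).

The algorithm extends one of Shapiro and Wagner [1967]. Related results on tie-breaking under set convergence appear in Schochetman and Smith [1989] and in the journal version of RBS (Ryan, Bean and Smith [1992]). Lortz, Dolinskaya, Ghate and Smith [2015] characterize when an optimal initial decision can be detected finitely. These three papers are described here from their abstracts. Our comparison of proofs is with RBS, which contains the only proof of the two-part result known to us.

This paper proves both parts from the definitions, under the assumptions of RBS. Fix a number $L$ of initial decisions, and call a horizon *exact* if it has the same optimal choices for those decisions as the infinite horizon. The proof rests on the fact that exactness is inherited. If every optimal strategy for horizon $T$ passes, by time $T$, through an exact regeneration point later than the first $L$ decisions, then $T$ is exact. Hence, if inexact horizons persist, some infinite horizon optimal strategy avoids all such points, and optimal connectedness forbids this. The argument needs neither upper and lower limits of sets nor nearest-point selections.

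Section 2 sets out the model. Section 3 restates Hausdorff convergence as an equality of finite sets and gives the one limiting argument required. Section 4 proves the two theorems and illustrates them. Section 5 compares the proof with the original.

## 2 Problem Definition and Assumptions

A *strategy* is a sequence $\pi=(\pi_1,\pi_2,\ldots)$ of nonnegative integers, called *policies*. Its *$L$-truncation* is ${}_L\pi=(\pi_1,\ldots,\pi_L)$. The set $\Pi$ of feasible strategies is nonempty, and $|\pi_n-\sigma_n|\le M$ for all $n$ and all $\pi,\sigma\in\Pi$. Thus there are finitely many $L$-truncations for each $L$. The set $\Pi$ is also complete: a sequence is feasible if each of its truncations is that of a feasible strategy.

Policy $\pi_n$ begins at the *epoch* $t_n(\pi)$, where $0=t_1(\pi)\le t_2(\pi)\le\cdots\to\infty$. The first $n$ policies determine the epochs through $t_{n+1}(\pi)$ and the costs incurred before that time. As in RBS (proof of Lemma 2), only finitely many different sequences of policies can be begun before a given finite time. Put

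$$b_L=\max_{\pi\in\Pi}t_L(\pi)<\infty,\qquad\text{so that } b_1=0 .$$

The cumulative net cost of $\pi$ is $C_\pi=K_\pi-R_\pi$. Here $K_\pi$ and $R_\pi$ are nondecreasing, with $0\le K_\pi(t),R_\pi(t)\le Be^{\gamma t}$ for constants $B$ and $\gamma$ independent of $\pi$. Fix a discount rate $r>\gamma\ge0$ and let

$$\tilde C_\pi(T)=\int_{[0,T)}e^{-rs}\,dC_\pi(s),\qquad 0\le T\le\infty .$$

Integration by parts bounds the discounted mass of $K_\pi$ on $[t,\infty)$, and likewise that of $R_\pi$, by $\epsilon(t)=\int_t^\infty rBe^{(\gamma-r)s}\,ds$. Therefore

$$|\tilde C_\pi(T)-\tilde C_\pi(t)|\le\epsilon(t)\quad\text{for } t\le T\le\infty,\qquad\text{and }\epsilon(t)\to0\text{ as }t\to\infty. \tag{1}$$

Let $\Pi^*(T)$ be the set of *$T$-optimal* strategies, those minimizing $\tilde C_\pi(T)$, and write $\Pi^*=\Pi^*(\infty)$. For finite $T$ the cost takes finitely many values, so $\Pi^*(T)$ is nonempty.

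At a *regeneration point* $S$ the state does not depend on earlier decisions. One may therefore follow a strategy $\sigma$ before $S$ and then switch to any strategy $\pi$ that has an epoch at $S$. RBS allow the switch even when the last policy of $\sigma$ runs past $S$ (their Sections 5 and 6.2). We use only the following consequence.

**(R)** *Let $S$ be a regeneration point and an epoch of $\pi\in\Pi$, and let $\sigma\in\Pi^*(S)$. Then some $\lambda\in\Pi$ starts with the policies that $\sigma$ begins before $S$ and satisfies*

$$\tilde C_\lambda(T)\le\tilde C_\sigma(S)+\tilde C_\pi(T)-\tilde C_\pi(S)\qquad\text{for } S\le T\le\infty .$$

In a *regeneration point problem*, every epoch of a strategy in $\Pi^*$ is a regeneration point. Other epochs need not be.

## 3 Hausdorff Convergence

Fix $0<\beta<1/(M+1)$. The distances between strategies and between nonempty sets of strategies are

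$$\rho(\pi,\sigma)=\sum_{n\ge1}\beta^n|\pi_n-\sigma_n|,\qquad D(P,Q)=\max\Big\{\sup_{\pi\in P}\inf_{\sigma\in Q}\rho(\pi,\sigma),\ \sup_{\sigma\in Q}\inf_{\pi\in P}\rho(\pi,\sigma)\Big\}.$$

If ${}_L\pi={}_L\sigma$, then $\rho(\pi,\sigma)\le M\beta^{L+1}/(1-\beta)<\beta^L$. Otherwise $\rho(\pi,\sigma)\ge\beta^L$. So $D(P,Q)<\beta^L$ if and only if $P$ and $Q$ have the same $L$-truncations.

**Definition:** *For $T\le\infty$ let $A_L(T)=\{{}_L\pi:\pi\in\Pi^*(T)\}$, a finite set. A horizon $T$ is $L$-exact if $A_L(T)=A_L(\infty)$.*

In these terms,

$$\Pi^*(T)\to\Pi^*\iff\text{for each } L,\text{ all sufficiently large } T\text{ are } L\text{-exact}. \tag{2}$$

Say that $\sigma$ *agrees with $\pi$ through $t$* if it starts with all the policies that $\pi$ begins in $[0,t]$. The two strategies then have the same epochs in $[0,t]$, and $\tilde C_\sigma(t)=\tilde C_\pi(t)$.

The following lemma is the familiar fact that limits of finite horizon optima are optimal (Bean and Smith [1984]; Schochetman and Smith [1989]). We prove it by the pigeonhole argument of König [1927]. It also shows that $\Pi^*$ is nonempty.

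**Lemma 1** *Let $\sigma^T\in\Pi^*(T)$ be given for each $T$ in an unbounded set of finite horizons. Then there is a $\pi\in\Pi^*$ such that, for every finite $t$, some $\sigma^T$ with $T\ge t$ agrees with $\pi$ through $t$.*

**Proof:** Each policy has finitely many possible values. We can therefore choose $\pi_1,\pi_2,\ldots$ in turn so that, for each $n$, the set of $T$ with ${}_n\sigma^T={}_n\pi$ is unbounded. By completeness $\pi$ is feasible, and it has the agreement property. Given $t$, take such a $\sigma^T$. For any $\lambda\in\Pi$, (1) yields

$$\tilde C_\pi(t)=\tilde C_{\sigma^T}(t)\le\tilde C_{\sigma^T}(T)+\epsilon(t)\le\tilde C_\lambda(T)+\epsilon(t)\le\tilde C_\lambda(t)+2\epsilon(t).$$

Letting $t\to\infty$ gives $\pi\in\Pi^*$. ∎

## 4 Regeneration Point Problems

Both theorems follow from one form of the principle of optimality. RBS use its case $T=\infty$, $L=1$ in proving their Theorem 11. Allowing finite $T$ is what makes exactness pass from one horizon to another.

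**Lemma 2** *Let $\pi\in\Pi^*(T)$, where $T\le\infty$. Let $S\in(b_L,T]$ be a regeneration point and an epoch of $\pi$. Then $\pi\in\Pi^*(S)$ and*

$${}_L\pi\in A_L(S)\subseteq A_L(T).$$

**Proof:** Take any $\sigma\in\Pi^*(S)$, and take $\lambda$ from (R). Since $\pi$ is $T$-optimal and $\sigma$ is $S$-optimal,

$$\tilde C_\pi(T)\le\tilde C_\lambda(T)\le\tilde C_\pi(T)-\big[\tilde C_\pi(S)-\tilde C_\sigma(S)\big]\le\tilde C_\pi(T).$$

Equality holds throughout, so $\pi\in\Pi^*(S)$ and $\lambda\in\Pi^*(T)$. Because $S>b_L$, we have ${}_L\sigma={}_L\lambda\in A_L(T)$. ∎

### 4.1 Tie-Breaking Algorithm

In this subsection no policy lasts longer than $\tau<\infty$. Let $a(T)=\min A_1(T)$. This is the initial policy of the lexicographically least $T$-optimal strategy, which RBS write as $[S_\theta(\Pi^*(T))]_1$. List the positive epochs of all strategies as $T_1<T_2<\cdots$. Each bounded interval contains finitely many of them, so $T_n\to\infty$.

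**Algorithm**

1. Compute $a(T_n)$ for $n=1,2,\ldots$ in turn.
2. Stop at the first $T_n\ge\tau$ for which $a(T_k)=a(T_n)$ whenever $T_n-\tau\le T_k\le T_n$. Return $a(T_n)$.

RBS leave the requirement $T_n\ge\tau$ implicit. Without it the test would be passed trivially at $n=1$.

**Theorem 3** (RBS, Theorem 11) *Consider a regeneration point problem with policy durations at most $\tau$.*

*(i) If $\Pi^*(T)\to\Pi^*$, the algorithm stops after finitely many steps.*

*(ii) Whenever the algorithm stops, it returns $a(\infty)$, the least infinite horizon optimal initial policy.*

**Proof (i):** By (2) with $L=1$, there is a $T^*$ such that $a(T)=a(\infty)$ for all $T\ge T^*$. The test is passed once $T_n\ge T^*+\tau$.

**(ii):** Suppose the algorithm stops at $T_n$. Take $\pi\in\Pi^*$ with $\pi_1=a(\infty)$. It has an epoch $S\in(T_n-\tau,T_n]$, and $S>0=b_1$. Lemma 2 gives $a(\infty)\in A_1(S)\subseteq A_1(\infty)$, so $a(S)=a(\infty)$. The stopping test gives $a(T_n)=a(S)$. ∎

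### 4.2 Necessary and Sufficient Condition for Hausdorff Convergence

**Definition:** *A strategy $\pi'$ is optimally connected to $\pi$ if, for every epoch $t$ of $\pi'$, there are an epoch $S\ge t$ of $\pi$ and a $\sigma\in\Pi$ such that $\sigma$ starts with the policies that $\pi'$ begins before $t$, and $\tilde C_\sigma(S)=\tilde C_\pi(S)$.*

RBS describe $\sigma$ in pieces: it follows $\pi'$ to an epoch $t'\in[t,S]$ and then uses a connecting sequence of policies, whose cost is counted up to $S$. The policies of $\pi'$ between $t$ and $t'$ can be included in the connecting sequence, so the two formulations agree.

**Theorem 4** (RBS, Theorem 13) *In a regeneration point problem, $\Pi^*(T)\to\Pi^*$ if and only if every strategy in $\Pi^*$ is optimally connected to every strategy in $\Pi^*$.*

**Proof:** Suppose the sets converge. Let $\pi',\pi\in\Pi^*$, and let $t=t_L(\pi')$ be any epoch of $\pi'$. By (2), $\pi$ has an $L$-exact epoch $S>b_L\ge t$. Hence some $\sigma\in\Pi^*(S)$ has ${}_L\sigma={}_L\pi'$. By Lemma 2, $\pi$ is also $S$-optimal, so $\tilde C_\sigma(S)=\tilde C_\pi(S)$. Thus $\pi'$ is optimally connected to $\pi$.

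Now suppose the sets do not converge. By (2), fix an $L$ for which the horizons that are not $L$-exact are unbounded. Write "exact" for "$L$-exact". We construct two optimal strategies that are not optimally connected.

For each inexact $T$, some $\sigma^T\in\Pi^*(T)$ has no exact regeneration point among its epochs in $(b_L,T]$. Otherwise Lemma 2 would give

$${}_L\sigma\in A_L(\infty)\subseteq A_L(T)\qquad\text{for every }\sigma\in\Pi^*(T), \tag{3}$$

which says that $T$ is exact.

Apply Lemma 1 to these strategies to obtain $\pi\in\Pi^*$. Each epoch $S>b_L$ of $\pi$ is a regeneration point, and is an epoch of some $\sigma^T$ with $T\ge S$. So every such $S$ is inexact.

By Lemma 2 with $T=\infty$, each such $S$ has $\pi\in\Pi^*(S)$ and $A_L(S)\subseteq A_L(\infty)$. By Lemma 2 applied to two of these epochs, $A_L(S)$ is nondecreasing in $S$. The sets $A_L(S)$ thus form a chain of proper subsets of the finite set $A_L(\infty)$. Hence there is a $\pi'\in\Pi^*$ whose truncation ${}_L\pi'$ lies in none of them.

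Take an epoch $t>b_L$ of $\pi'$. If $\sigma$ starts with the policies that $\pi'$ begins before $t$, then ${}_L\sigma={}_L\pi'$. So at every epoch $S\ge t$ of $\pi$, the strategy $\pi$ is $S$-optimal and $\sigma$ is not, giving $\tilde C_\sigma(S)>\tilde C_\pi(S)$. Therefore $\pi'$ is not optimally connected to $\pi$. ∎

### 4.3 Examples

In the discounted knapsack model of Shapiro and Wagner [1967], the same finitely many policies are always available. Policy $j$ costs $F_j>0$ when it begins and lasts $\tau_j>0$. Property (R) holds at every epoch by concatenating policies, since an overrun only postpones later costs.

Put $g_j=F_j/(1-e^{-r\tau_j})$ and $g=\min_jg_j$. Policy $j$, run over $[s,s')$, has discounted cost $g_j(e^{-rs}-e^{-rs'})$. The optimal strategies are therefore those that use only *turnpike* policies, meaning policies with $g_j=g$. Any sequence of turnpike policies that exactly fills $[0,S)$ costs $g(1-e^{-rS})$.

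**Example:** Let the durations be integers, and let $d$ be the greatest common divisor of the turnpike durations. All epochs of optimal strategies are multiples of $d$, and it is classical that every large multiple of $d$ is a sum of turnpike durations. So turnpike policies can fill the gap from any epoch of one optimal strategy to any sufficiently late epoch of another. All optimal strategies are thus optimally connected (RBS, Lemma 14), and the algorithm stops.

**Example:** Let there be just two policies, with $g_1=g_2$ and $\tau_1/\tau_2$ irrational. For $S=m\tau_j$ with $m\ge1$ an integer, the $S$-optimal strategies are those with an epoch at $S$. These all start with $m$ copies of policy $j$, so $a(m\tau_j)=j$. Every test window contains a positive multiple of each duration, and the algorithm never stops. The hypothesis of Theorem 3(i) therefore cannot simply be dropped.

## 5 Conclusions

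We have proved Theorems 11 and 13 of RBS for regeneration point problems from two short lemmas, with no result on infinite horizon optimization or set convergence assumed.

The original proof of Theorem 11 passes through an imported four-way equivalence for convergence of closed sets (RBS, Theorem 1). It also uses results on closedness, uniqueness points and nearest-point selections (RBS, Lemmas 2–4). Here the algorithm takes the minimum of a finite set that is eventually constant, and one epoch of one strategy certifies its answer.

The original proof of Theorem 13 treats two inclusions separately. It imports $\limsup\Pi^*(T)\subseteq\Pi^*$. It obtains $\Pi^*\subseteq\liminf\Pi^*(T)$ from a truncation lemma (RBS, Lemma 12), two successive extractions of subsequences and a three-part splice. The imported equivalence then converts these inclusions into Hausdorff convergence. Here (3) supplies both inclusions at once, and only one limiting strategy is constructed.

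The theorems, and the use of truncations, splicing and compactness, are due to RBS and their predecessors. The contribution of this paper is the shorter route through the inheritance of exactness.
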